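\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\NH}{N_{\mathcal H}}
\newcommand{\NS}{N_{\mathcal S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Covering Number Theorem for Spherelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A compact $d$-dimensional $C^3$ submanifold of Euclidean space can be approximated to accuracy $\epsilon$ by $O(\epsilon^{-d/2})$ planes. The main theorem of Li, Mukhopadhyay and Dunson says that spheres lower the exponent to $d/3$ on the part of the manifold where the curvature is nearly the same in all directions. We give a proof that uses one Taylor expansion, a uniform grid and the continuity of curvature. The statement needs a correction: as printed, it is false for the Veronese surface. We prove it unchanged for all curves, all hypersurfaces, and every other manifold except those that are isotropic without being totally umbilical. When curvature vectors are compared in place of their lengths, the same proof gives the theorem for every manifold.

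\section{Introduction}

A standard way to describe a $d$-dimensional manifold $M\subset\RR^D$ is to replace it by finitely many simple pieces. \citet{LMD} proposed pieces of spheres, called spherelets, as an alternative to pieces of planes. Their main result, the Covering Number theorem in their Section 3.2, concerns the numbers $\NH$ of planes and $\NS$ of spheres needed for accuracy $\epsilon$. It asserts that for every compact $C^3$ manifold there are constants $C=C(M)$ and $\delta=\delta(M)>0$ such that, for $0<\epsilon\le\delta$,
\begin{align}
\NH(\epsilon,M)&\le C\epsilon^{-d/2},\label{eq:H}\\
\NS(\epsilon,M)&\le CV_\epsilon\,\epsilon^{-d/3}+C(V-V_\epsilon)\,\epsilon^{-d/2}.\label{eq:S}
\end{align}
Here $V$ is the volume of $M$ and $V_\epsilon$ is the volume of its nearly spherical part $M_\epsilon$.

The only earlier proof we know is theirs, and it follows the shape of \eqref{eq:S}. It compares geodesics with circles in a Frenet frame, and derives a packing bound from the Jacobian of the exponential map. It then covers $M_\epsilon$ and its complement at two different scales. The first cover needs a net with constrained centers, and the second needs a limit over neighborhoods.

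An example shows why two scales are unnecessary. Take a round sphere in $\RR^3$ and make a small smooth dent in it. For small $\epsilon$, a fixed portion of the dent lies outside $M_\epsilon$. The last term of \eqref{eq:S} is then of order $\epsilon^{-d/2}$, which is enough to cover the whole surface by tangent planes. In general, a single point at which the curvature depends on the direction makes \eqref{eq:S} a consequence of \eqref{eq:H}. If there is no such point, then $M_\epsilon=M$, and again only one scale appears.

This observation also exposes a problem with the statement. The definition of $M_\epsilon$ compares the lengths of curvature vectors, but a sphere fits to second order only if the vectors themselves agree. The first condition is isotropy in the sense of \citet{ONeill}, and the second is umbilicity. The Veronese surface is a classical example that separates them \citep{ItohOgiue}, and we show that it violates \eqref{eq:S}. Hence the printed statement cannot be proved for all $M$. We prove \eqref{eq:H} for all $M$, and \eqref{eq:S} unless $M$ is isotropic and not totally umbilical. We also prove \eqref{eq:S} for all $M$ when $M_\epsilon$ is defined through the curvature vectors.

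Our tools are standard, and we prove what we use. Approximation by tangent planes and osculating spheres is the strategy of \citet{LMD}. The expansion of a manifold over its tangent space is classical; see \citet[Lemma 2]{AL} for a uniform version. We also include a quantitative bound, not needed for the theorem, which adapts the use of nets and curvature integrals in piecewise linear approximation \citep{Gruber,Clarkson}. The main new points are the reduction to one scale and the counterexample.

Section 2 states the local estimate, and Section 3 states the theorem and the quantitative bound. Section 4 treats curves, hypersurfaces and the Veronese surface. Section 5 lists some remaining questions. The proofs are collected in the Appendix, where Section \ref{sec:mainproof} contains the whole proof of the theorem.

\section{Local Spherical Approximation}

\subsection{Normal Curvature}

Throughout, $M\subset\RR^D$ is a nonempty compact embedded $C^3$ manifold of dimension $1\le d<D$. It may have a boundary and need not be connected. We write $\II_p$ for the second fundamental form at $p$, viewed as a quadratic map from $T_pM$ to the normal space. Thus, if $\phi$ is a local parametrization and $p=\phi(t)$, then
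\[
\II_p\big(\phi'(t)z\big)=\text{the normal component of }\phi''(t)(z,z).
\]
For a unit vector $v$, the geodesic with initial velocity $v$ has acceleration $\II_p(v)$ at $p$. Its curvature there is $\kappa(p,v)=\|\II_p(v)\|$. Let $\kappa_{\max}$ be the largest such curvature on $M$.

\begin{definition}
With $v,w$ ranging over the unit vectors of $T_pM$, let
\[
\omega(p)=\max_v\kappa(p,v)-\min_v\kappa(p,v),\qquad
\omega^*(p)=\max_{v,w}\|\II_p(v)-\II_p(w)\|.
\]
The manifold is isotropic if $\omega\equiv0$, and totally umbilical if $\omega^*\equiv0$.
\end{definition}

Both functions are continuous, because $\II$ is, and $\omega\le\omega^*\le2\kappa_{\max}$.

\subsection{Tangent Spheres}

Let $H_p=p+T_pM$. For each $p$, choose any unit vector $e\in T_pM$ and put $h=\II_p(e)$. If $h\ne0$, let $S_p$ be the $d$-dimensional sphere in the affine space $H_p+\RR h$ with center and radius
\[
c=p+h/\|h\|^2,\qquad r=1/\|h\|.
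\]
If $h=0$, let $S_p=H_p$.

\begin{lemma}\label{lem:local}
There is $L=L(M)\ge1$ such that, for all $p,x\in M$ and $s=\|x-p\|$,
\[
\dist(x,H_p)\le Ls^2,\qquad \dist(x,S_p)\le\tfrac12\omega^*(p)s^2+Ls^3.
\]
\end{lemma}

\section{Manifold Approximation}

\subsection{Covering Numbers}

As in \citet{LMD}, $\mathcal H$ is the family of $d$-dimensional affine planes in $\RR^D$. The family $\mathcal S$ consists of the $d$-dimensional spheres together with these planes.

\begin{definition}
For $\mathcal B=\mathcal H$ or $\mathcal S$, the covering number $N_{\mathcal B}(\epsilon,M)$ is the least $K$ for which there are $B_1,\dots,B_K\in\mathcal B$ with $\min_k\dist(x,B_k)\le\epsilon$ for every $x\in M$.
\end{definition}

The original definition also asks for a partition of $\RR^D$ that tells each point which $B_k$ to use. Assigning each point to a nearest $B_k$ shows that the two definitions agree. Since $\mathcal H\subset\mathcal S$, we have $\NS\le\NH$.

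\begin{definition}\label{def:V}
Let $B(p,s)$ denote the open geodesic ball in $M$. Let $T$ be the supremum of $\|\gamma'''\|$ over unit speed geodesics $\gamma$. Following \citet{LMD}, put
\[
F_\epsilon=\Big\{p\in M:\omega(p)\le\Big(\frac{2\epsilon}{\kappa_{\max}}\Big)^{1/2}\Big\},\qquad
M_\epsilon=\bigcup_{p\in F_\epsilon}B\Big(p,\frac12\Big(\frac{6\epsilon}{3+T}\Big)^{1/3}\Big),
\]
with $F_\epsilon=M$ if $\kappa_{\max}=0$. Let $V_\epsilon=\Vol(M_\epsilon)$ and $V=\Vol(M)$. Define $F^*_\epsilon$, $M^*_\epsilon$ and $V^*_\epsilon$ by the same formulas with $\omega^*$ in place of $\omega$.
\end{definition}

The exceptional manifolds are those that fail the following condition.

\begin{itemize}
\item[(A)] If $M$ is isotropic, then it is totally umbilical.
\end{itemize}

Condition (A) holds in any codimension as soon as $\omega(p)>0$ at one point. It holds automatically for curves and hypersurfaces (Section \ref{sec:examples}).

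\begin{theorem}[Covering Number]\label{thm:main}
For every compact $C^3$ manifold $M\subset\RR^D$ there are $C=C(M)$ and $\delta=\delta(M)>0$ such that the following hold for $0<\epsilon\le\delta$.
\begin{enumerate}
\item[(i)] $\NH(\epsilon,M)\le C\epsilon^{-d/2}$.
\item[(ii)] Under (A), $\NS(\epsilon,M)\le CV_\epsilon\,\epsilon^{-d/3}+C(V-V_\epsilon)\,\epsilon^{-d/2}$.
\item[(iii)] With no further assumption, $\NS(\epsilon,M)\le CV^*_\epsilon\,\epsilon^{-d/3}+C(V-V^*_\epsilon)\,\epsilon^{-d/2}$.
\end{enumerate}
\end{theorem}

\subsection{Explicit Constants}

Like the original statement, Theorem \ref{thm:main} lets $C$ and $\delta$ depend on $M$, and our proof uses this freedom: a smaller dent gives a larger $C$. If controlled constants are wanted, Lemma \ref{lem:local} supplies them too. Write $U(p,s)=\{x\in M:\|x-p\|<s\}$.

\begin{proposition}\label{prop:explicit}
Take $L$ in Lemma \ref{lem:local} large enough that $|\omega^*(x)-\omega^*(p)|\le L\|x-p\|$ on $M$. Take $a>0$ with $\Vol U(p,s)\ge as^d$ for all $p\in M$ and $0<s\le1$. Such constants exist, and for $0<\epsilon\le1$,
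\begin{equation}\label{eq:integral}
\NS(\epsilon,M)\le\frac{(6L)^d}{a}\,\epsilon^{-d/2}\int_M\big(\omega^*+\epsilon^{1/3}\big)^{d/2}.
\end{equation}
Consequently, Theorem \ref{thm:main}(iii) holds with $\delta=1$ and with $C$ depending only on $d$, $a$, $L$ and $\kappa_{\max}$. For curves and hypersurfaces, so does Theorem \ref{thm:main}(ii).
\end{proposition}

\section{Examples}\label{sec:examples}

{\bf Curves}. If $d=1$, the unit tangent vectors at $p$ are $\pm v$, and $\II_p(-v)=\II_p(v)$. Hence $\omega=\omega^*=0$, condition (A) holds, and $V_\epsilon=V$. Theorem \ref{thm:main} gives $\NS(\epsilon,M)=O(\epsilon^{-1/3})$ in every ambient dimension.

{\bf Hypersurfaces}. If $D=d+1$, then $\II_p(v)=k(v)n$ for a unit normal $n$ at $p$. The values $k(v)$ on unit vectors fill an interval $[k_-,k_+]$, and $\omega^*(p)=k_+-k_-$. If this interval misses $0$, then $\omega(p)=\omega^*(p)$. Otherwise $\omega(p)=\max(|k_-|,|k_+|)\ge\omega^*(p)/2$. Thus $\omega^*\le2\omega$, and (A) holds.

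{\bf Veronese surface}. Identify $\RR^6$ with the symmetric $3\times3$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The Veronese surface is
\[
M=\{xx^\top:x\in\RR^3,\ \|x\|=1\}.
\]
It is a smoothly embedded projective plane, so it is compact, connected and without boundary.

\begin{proposition}\label{prop:veronese}
For the Veronese surface and $0<\epsilon\le1$,
\[
V_\epsilon=V\qquad\text{and}\qquad \NS(\epsilon,M)\ge\frac{1}{3\epsilon\log(6/\epsilon)}.
\]
\end{proposition}

Here \eqref{eq:S} would give $\NS(\epsilon,M)=O(\epsilon^{-2/3})$. So \eqref{eq:S} is false for this surface, and (A) cannot be dropped from Theorem \ref{thm:main}(ii). The original argument compares each geodesic from $p$ with a circle in that geodesic's own osculating plane. These circles lie on a common $d$-dimensional sphere only if they all bend in the same normal direction, and on the Veronese surface they do not.

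\section{Discussion}

For a fixed manifold, the bound in Theorem \ref{thm:main}(iii) has order $\epsilon^{-d/3}$ if $M$ is totally umbilical and order $\epsilon^{-d/2}$ otherwise. In the second case, the gain from spheres that it describes lies in the constant. By \eqref{eq:integral}, that constant is controlled by $\int_M(\omega^*)^{d/2}$ as $\epsilon\to0$. It would be useful to know when a matching lower bound holds.

We do not claim that every manifold failing (A) violates \eqref{eq:S}. For such a manifold, \eqref{eq:S} says exactly that $\NS(\epsilon,M)=O(\epsilon^{-d/3})$. We have not classified the isotropic manifolds with this property.

\section{Appendix}

\subsection{Covering number theorem}\label{sec:mainproof}

By compactness, there are finitely many $C^3$ embeddings $\phi:[0,1]^d\to M$ such that the interiors of their images, relative to $M$, cover $M$. Fix these charts. Each is bi-Lipschitz and has bounded derivatives up to order three. Let $\lambda>0$ be a Lebesgue number of the cover, so that any $p,x\in M$ with $\|x-p\|<\lambda$ lie in a common chart. Constants in $O(\cdot)$ depend only on $M$ and the charts.

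\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $u$ be the orthogonal projection of $x-p$ onto $T_pM$, so that $\|u\|\le s$. We claim that
\begin{equation}\label{eq:taylor}
x=p+u+\tfrac12\II_p(u)+O(s^3).
\end{equation}
For $s\ge\lambda$ this holds because all the terms are bounded. For $s<\lambda$, write $p=\phi(t)$ and $x=\phi(t+z)$ with $\|z\|=O(s)$. Taylor's formula gives
\[
x-p=\phi'(t)z+\tfrac12\phi''(t)(z,z)+O(s^3).
\]
The tangential component is $u=\phi'(t)z+O(s^2)$. The normal component is therefore $\frac12\II_p(\phi'(t)z)+O(s^3)=\frac12\II_p(u)+O(s^3)$, which proves \eqref{eq:taylor}. Since $p+u\in H_p$ and $s\le\operatorname{diam}M$, the first bound follows.

For the second bound, let $y=p+u+\frac12\|u\|^2h$. Since $\big\|\II_p(u)-\|u\|^2h\big\|\le\omega^*(p)\|u\|^2$, equation \eqref{eq:taylor} gives
\[
\|x-y\|\le\tfrac12\omega^*(p)s^2+O(s^3).
\]
If $h=0$, then $y\in S_p$. Otherwise $y\in H_p+\RR h$ and
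\[
\|y-c\|^2=\|u\|^2+\Big(\frac{\|u\|^2}{2r}-r\Big)^2=r^2+\frac{\|u\|^4}{4r^2}.
\]
Hence $\dist(y,S_p)=\|y-c\|-r\le\|u\|^4/(8r^3)\le\kappa_{\max}^3s^4/8=O(s^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0<s\le1$, map a uniform grid of mesh a small constant times $s$ through each chart. This gives $O(s^{-d})$ points $p$ such that every point of $M$ is within distance $s$ of one of them. Let $\epsilon\le1$ and apply Lemma \ref{lem:local} at these points. The planes $H_p$ with $s=(\epsilon/L)^{1/2}$, and the spheres $S_p$ with $s=(\epsilon/L)^{1/3}$, show that
\begin{equation}\label{eq:pure}
\NH(\epsilon,M)\le C_0\epsilon^{-d/2},\qquad\text{and}\qquad
\NS(\epsilon,M)\le C_0\epsilon^{-d/3}\ \text{ if }\omega^*\equiv0,
\end{equation}
for some $C_0=C_0(M)$. This proves (i). For (ii) there are two cases.

1. Suppose that $\omega\equiv0$. Then $V_\epsilon=V$, and $\omega^*\equiv0$ by (A). So (ii) is the second bound in \eqref{eq:pure}, with $C=C_0/V$.

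2. Suppose that $\omega(q)>0$ for some $q$. By continuity, $\omega>\omega(q)/2$ on some ball $B(q,2\eta)$. The threshold and the radius in Definition \ref{def:V} both tend to $0$ with $\epsilon$. So for all small $\epsilon$, the set $F_\epsilon$ misses $B(q,2\eta)$ and $M_\epsilon$ misses $B(q,\eta)$. Thus $V-V_\epsilon\ge b$, where $b=\Vol B(q,\eta)>0$, and
\[
\NS(\epsilon,M)\le\NH(\epsilon,M)\le\frac{C_0}{b}\,(V-V_\epsilon)\,\epsilon^{-d/2}.
\]

For (iii), use the same two cases with $\omega^*$, $F^*_\epsilon$, $M^*_\epsilon$ and $V^*_\epsilon$. Case 1 then starts from $\omega^*\equiv0$, so (A) is not needed.
\end{proof}

\subsection{Explicit constants}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
We first check that $L$ and $a$ exist. In each chart, Gram--Schmidt applied to the columns of $\phi'(t)$ gives a linear isometry $E(t):\RR^d\to T_{\phi(t)}M$. The map $(t,v)\mapsto\II_{\phi(t)}(E(t)v)$ is $C^1$, so $\omega^*\circ\phi$ is a maximum of uniformly Lipschitz functions. Hence $\omega^*$ satisfies a Lipschitz bound for pairs at distance less than $\lambda$. It does so for the other pairs because it is bounded. Next, $U(p,s)$ contains the image under some chart of a cube with side a fixed multiple of $s$. The Jacobians of the charts are bounded below, which gives $a$.

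Now put
\[
f=\omega^*+\epsilon^{1/3},\qquad
\rho=\frac1{4L}\Big(\frac{\epsilon}{f}\Big)^{1/2}\le\frac{\epsilon^{1/3}}{4L}.
\]
If $\|x-p\|\le\epsilon^{1/3}/L$, then $|f(x)-f(p)|\le\epsilon^{1/3}\le\min f$, and so
\begin{equation}\label{eq:slow}
\tfrac12f(p)\le f(x)\le2f(p).
\end{equation}
Choose a maximal family of disjoint sets $U(p,\rho(p))$, indexed by $p\in P$. It is finite because the volumes of these sets are bounded below. By maximality, each $x\in M$ satisfies $\|x-p\|<\rho(x)+\rho(p)$ for some $p\in P$. Then \eqref{eq:slow} applies and gives $\|x-p\|\le3\rho(p)$. By Lemma \ref{lem:local},
\[
\dist(x,S_p)\le\tfrac92f(p)\rho(p)^2+27L\rho(p)^3\le\Big(\frac9{32}+\frac{27}{64}\Big)\epsilon<\epsilon.
\]
So $\NS(\epsilon,M)\le|P|$. Using \eqref{eq:slow} again,
\[
\int_Mf^{d/2}\ge\sum_{p\in P}a\rho(p)^d\Big(\frac{f(p)}2\Big)^{d/2}
=|P|\,\frac{a\,\epsilon^{d/2}}{(4\sqrt2L)^d},
\]
which proves \eqref{eq:integral}.

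For the last assertions we may assume $\kappa_{\max}>0$, since otherwise $f=\epsilon^{1/3}$ and $V_\epsilon=V^*_\epsilon=V$. The radius in Definition \ref{def:V} is at most $\epsilon^{1/3}$, so on $M^*_\epsilon$ the Lipschitz bound gives
\[
f\le\big(2(2/\kappa_{\max})^{1/2}+L+1\big)\epsilon^{1/3}.
\]
For curves and hypersurfaces this also holds on $M_\epsilon$, because $\omega^*\le2\omega$. On all of $M$ we have $f\le2\kappa_{\max}+1$. Splitting the integral in \eqref{eq:integral} accordingly finishes the proof.
\end{proof}

\subsection{Veronese surface}

\begin{proof}[Proof of Proposition \ref{prop:veronese}]
Each rotation $R$ of $\RR^3$ gives an isometry $A\mapsto RAR^\top$ of $\RR^6$ that preserves $M$. The unit tangent vectors at $xx^\top$ are $(xy^\top+yx^\top)/\sqrt2$, where $y$ is a unit vector orthogonal to $x$. The rotations about $x$ fix $xx^\top$ and permute these vectors transitively. Hence $\omega\equiv0$ and $V_\epsilon=V$.

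Fix $S\in\mathcal S$, and let $G_S$ be the set of unit vectors $x\in\RR^3$ with $\dist(xx^\top,S)\le\epsilon$. We bound the area of $G_S$. Since $S$ lies in a three-dimensional affine space, $S$ and the identity matrix together span a linear space of dimension at most five. Let $A\in\RR^6$ be a unit vector orthogonal to this space. Then $\operatorname{tr}A=0$, and
\[
|x^\top Ax|=|\langle A,xx^\top\rangle|\le\epsilon\qquad\text{for }x\in G_S.
\]

A traceless quadratic form vanishes on some unit vector, and its restriction to the orthogonal complement of that vector is again traceless. We may therefore choose orthonormal coordinates on $\RR^3$ in which $A$ has zero diagonal. Then $A_{12}^2+A_{13}^2+A_{23}^2=1/2$, and after permuting the coordinates, $|A_{12}|\ge1/3$. We have
\[
x^\top Ax=2\ell x_1+2A_{23}x_2x_3,\qquad\text{where }\ell=A_{12}x_2+A_{13}x_3.
\]

The cone $\{tx:0\le t\le1,\ x\in G_S\}$ has volume $\operatorname{Area}(G_S)/3$ and lies in $\{x\in[-1,1]^3:|x^\top Ax|\le\epsilon\}$. In the latter set $|\ell|\le1$, and for fixed $x_2,x_3$ the coordinate $x_1$ ranges over a set of length at most $\min(2,\epsilon/|\ell|)$. Changing variables from $x_2$ to $\ell$ costs a factor of at most $3$, and integrating over $x_3$ costs a factor of $2$. Thus
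\[
\frac{\operatorname{Area}(G_S)}3
\le6\int_{-1}^1\min\Big(2,\frac{\epsilon}{|\ell|}\Big)\,d\ell
=12\epsilon\Big(1+\log\frac2\epsilon\Big)
\le12\epsilon\log\frac6\epsilon.
\]
If $K$ members of $\mathcal S$ approximate $M$ within $\epsilon$, their sets $G_S$ cover the unit sphere. Hence $4\pi\le36K\epsilon\log(6/\epsilon)$, and the bound follows from $\pi>3$.
\end{proof}

\end{document}
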